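# Global Convergence in Transmission Tomography without Exact M Steps: Explicit Safeguards and a Sharp Threshold for the Unpenalized Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lange and Fessler proved that the EM and convex algorithms for maximum a posteriori transmission tomography converge globally when the transcendental equations of each M step are solved exactly. We show that one Newton step suffices if an explicit, attenuation-dependent floor limits the decrease of each pixel. For nonquadratic priors the step uses a bound on the curvature of the potential. For the convex algorithm, every fixed floor fails on some problem. We also prove global convergence of the gradient algorithm after an explicit rescaling. In the absence of a prior, no rescaling is needed if the rays through each pixel transmit, on weighted average, at least the fraction $e^{-2}$ of their photons. This constant is sharp, and the maximum likelihood estimate need not be unique or interior.

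Key words: maximum likelihood, smoothing prior, Newton's method, Lyapunov function, convergence

## I. INTRODUCTION

Three classical algorithms for transmission tomography update all pixels in parallel. They are the EM algorithm [12], the gradient algorithm [11], and the convex algorithm, which rests on an inequality of De Pierro [3]. Theorem 1 of Lange and Fessler [13] says that the EM and convex algorithms converge from any positive image to the maximum of the log posterior. It assumes a strictly convex potential, a connected neighborhood system, and an exact solution of each M step.

The last assumption separates theory from practice. The M step has no closed form, and the convex algorithm owes its speed to replacing that step by one Newton iteration. For this version and for the gradient algorithm, the results of [13] are local. They concern a unique interior maximum without a prior, and for the full gradient step they require all line integrals to be at most 1.

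Later work secured ascent through different algorithms, notably paraboloidal surrogates [6] and alternating minimization [16]. Lange [10] obtained global convergence of one-step Newton methods by adding a line search, and Eggermont [5] treated multiplicative methods with implicit or sufficiently short steps. The general theories of majorization algorithms [8] and Bregman methods [1] presuppose that each step improves the objective. The recent analysis of multiplicative gradient methods in [2] needs a log-homogeneous objective, which the transmission loglikelihood is not. To our knowledge, the global behavior of the explicit algorithms in [13] has remained unsettled.

Sections II and III describe the algorithms and their safeguards. In Section IV, Theorem 1 carries the conclusion of [13] over to safeguarded explicit forms of all three algorithms, for all data and priors admitted there. Theorem 2 gives an attenuation condition under which the unpenalized gradient algorithm converges with no safeguard, even though the likelihood can decrease along the way. Section V shows that this condition is sharp and that the floor in the convex algorithm cannot be a universal constant. Section VI lists what remains open.

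## II. ALGORITHMS FOR TRANSMISSION TOMOGRAPHY

Ray $i$ has source intensity $d_i>0$, count $Y_i\ge0$, and a nonzero vector $l_i$ of intersection lengths $l_{ij}\ge 0$. For an attenuation map $\mu\ge0$, put $t_i=\langle l_i,\mu\rangle$ and
$$E(\mu)=\sum_i d_ie^{-t_i},\qquad A_j(\mu)=\sum_i l_{ij}d_ie^{-t_i},\qquad B_j=\sum_i l_{ij}Y_i .$$
Up to a constant, the loglikelihood is $L(\mu)=-E(\mu)-\sum_jB_j\mu_j$. As in [13], we assume that every $B_j$ and every component of $\mu^0$ is positive. Sums attached to pixel $j$ run over the rays with $l_{ij}>0$.

### A. EM and Convex Algorithms

At iteration $n$, each algorithm supplies convex functions $q_j$ with $q_j'(\mu_j^n)=B_j-A_j(\mu^n)$ and
$$L(\mu^n)-L(\mu)\le\sum_j[q_j(\mu_j)-q_j(\mu_j^n)] ;\tag{1}$$
see [12, 13]. With $t_i$ evaluated at $\mu^n$, the convex algorithm takes
$$q_j(x)=B_jx+\sum_i\frac{l_{ij}\mu_j^n}{t_i}\,d_ie^{-t_ix/\mu_j^n}.\tag{2}$$
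The EM algorithm takes
$$q_j(x)=\sum_i\left[N_{ij}l_{ij}x-W_{ij}(1-e^{-l_{ij}\mu_j^n})\ln(1-e^{-l_{ij}x})\right].\tag{3}$$
Here $W_{ij}\in[d_ie^{-t_i},d_i]$ is the mean number of photons reaching pixel $j$ along ray $i$ under $\mu^n$, and $N_{ij}=Y_i+W_{ij}e^{-l_{ij}\mu_j^n}-d_ie^{-t_i}$.

### B. Gradient Algorithm

The gradient algorithm with step $1/c$ is
$$\mu_j^{n+1}=\mu_j^n+\frac{\mu_j^n}{cB_j}\,[A_j(\mu^n)-B_j].\tag{4}$$
The original version has $c=1$. Its behavior is governed by
$$T=\max_j\ \ln\frac{\sum_il_{ij}d_i}{\sum_il_{ij}Y_i},$$
which is computable from the data. If $\hat\mu$ maximizes $L$, then the Kuhn–Tucker inequalities $A_j(\hat\mu)\le B_j$ give $T\le\max_i\langle l_i,\hat\mu\rangle$. The local theory of [13] assumes $\max_i\langle l_i,\hat\mu\rangle\le c$.

## III. INCORPORATION OF SMOOTHING PRIORS

Consider the energy
$$U(\mu)=\gamma\sum_{\{j,k\}}w_{jk}\psi(\mu_j-\mu_k),\qquad \gamma\ge0,\quad w_{jk}\ge0 .$$
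We assume that $\psi$ is even and convex, that $\psi(0)=0$, and that $\psi'$ is Lipschitz with constant $K$. Write $F=U-L$ for the negative log posterior and $g$ for its gradient. Since $F(\mu)\ge\sum_jB_j\mu_j$, the sublevel sets of $F$ in the nonnegative orthant are compact.

The Lipschitz assumption excludes none of the twice continuously differentiable potentials of [13]. Given such a potential, put $a=F(\mu^0)/\min_jB_j$ and continue $\psi$ by its tangent lines outside $[-a,a]$. This changes neither the set $\{\mu\ge0:F(\mu)\le F(\mu^0)\}$ nor the values of $F$ and $g$ on it. In Theorem 1 one may therefore take $K=\max_{[-a,a]}\psi''$.

Put $D_j=\gamma K\sum_kw_{jk}$ and $h_j=q_j''(\mu_j^n)$. The Newton forms of the convex and EM algorithms are
$$\mu_j^{n+1}=\max\left\{\mu_j^n-\frac{g_j(\mu^n)}{h_j+2D_j},\ \epsilon_n\mu_j^n\right\}.\tag{5}$$
Lange and Fessler use a constant floor $\epsilon\in(0,1)$ with the exact M step. We use
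$$\epsilon_n=\max\left\{\epsilon,\ 1-\frac{3}{2\Lambda_n}\right\},\qquad 
\Lambda_n=\begin{cases}\max_i\langle l_i,\mu^n\rangle&\text{(convex)},\\ 3+\max_{i,j}l_{ij}\mu_j^n&\text{(EM)}.\end{cases}\tag{6}$$
The penalized gradient algorithm, with constants $b_j\ge B_j$, is
$$\mu_j^{n+1}=\mu_j^n-\frac{\mu_j^n\,g_j(\mu^n)}{b_j+D_j\mu_j^n}.\tag{7}$$
It preserves positivity, because $\psi'(\mu_j-\mu_k)\le K\mu_j$ implies $g_j<B_j+D_j\mu_j$. For $\psi(r)=r^2$ and $K=2$, the Newton step in (5) is equation (16) of [13], and (7) with $b_j=B_j$ is equation (18) there.

As in De Pierro's treatment of the prior [4], the inequality $(\delta_j-\delta_k)^2\le2\delta_j^2+2\delta_k^2$ separates the pixels. Combined with (1), it gives for $\delta=\mu^{n+1}-\mu^n$
$$F(\mu^{n+1})-F(\mu^n)\le\sum_j\left[g_j(\mu^n)\delta_j+(R_j+D_j)\delta_j^2\right],\tag{8}$$
where $R_j=\int_0^1(1-\sigma)\,q_j''(\mu_j^n+\sigma\delta_j)\,d\sigma$.

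## IV. GLOBAL CONVERGENCE OF THE ALGORITHMS

### A. Safeguarded Algorithms with a Prior

The first lemma adapts the limit set argument of [13] so that it needs neither ascent nor strict convexity.

**Lemma 1** *Let $\mu^n$ be a bounded sequence of positive vectors with $\mu^{n+1}-\mu^n\to0$ and $\mu_j^ng_j(\mu^n)\to0$ for all $j$. Suppose that $\mu_j^{n+1}\ge\mu_j^n$ whenever $g_j(\mu^n)<0$. Then every limit point minimizes $F$ on the nonnegative orthant.*

PROOF: The limit set is connected [15], and at each of its points $g$ vanishes on the support. If limit points $\mu$ and $\nu$ have the same support, then $\langle g(\mu),\nu-\mu\rangle=\langle g(\nu),\mu-\nu\rangle=0$, and convexity gives $F(\mu)=F(\nu)$. The tangent plane at $\mu$ therefore supports $F$ at $\nu$, so $g(\mu)=g(\nu)$.

Thus $g$ takes finitely many values on the limit set, and by connectedness only one, say $g^\infty$. If $g_j^\infty<0$, then $\mu_j^n$ is eventually nondecreasing, which contradicts $\mu_j^ng_j(\mu^n)\to0$. Hence every limit point satisfies the Kuhn–Tucker conditions. ■

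**Theorem 1** *Under the assumptions of Sections II and III, let $\mu^n$ be generated by either*

*a) the Newton form (5) of the convex or the EM algorithm, with the floor (6), or*

*b) the gradient algorithm (7), with $b_j\ge\max\{B_j,\ 0.3A_j(0)\}$.*

*Then the log posterior never decreases, the iterates are bounded, and every limit point is a global maximum. If the maximum is unique, as it is under the hypotheses of [13], then $\mu^n$ converges to it.*

PROOF: a) For the two algorithms, $q_j''(x)$ equals respectively
$$\sum_i\frac{l_{ij}t_i}{\mu_j^n}d_ie^{-t_ix/\mu_j^n}\qquad\text{and}\qquad\sum_i\frac{W_{ij}(1-e^{-l_{ij}\mu_j^n})\,l_{ij}^2}{4\sinh^2(l_{ij}x/2)}.$$
Both decrease in $x$, and both satisfy
$$q_j''((1-\sigma)\mu_j^n)\le e^{\sigma\Lambda_n}h_j\qquad(0\le\sigma\le1-\epsilon_n).$$
This is immediate for the first. For the second, (6) gives $\sigma\le1/2$, so $(1-\sigma)^{-2}\le e^{3\sigma}$. Concavity of $1-e^{-2a}$ supplies the remaining inequality $\sinh a/\sinh((1-\sigma)a)\le e^{\sigma a}/(1-\sigma)$.

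Consequently $R_j\le h_j\int_0^1(1-\sigma)e^{3\sigma/2}d\sigma<0.9h_j$. Because $\delta_j$ is a fraction of the Newton step, $g_j\delta_j\le-(h_j+2D_j)\delta_j^2$. Now (8) yields
$$F(\mu^{n+1})-F(\mu^n)\le-0.1\sum_j|g_j\delta_j|.$$
The iterates are therefore bounded, and $g_j\delta_j\to0$.

On bounded sets, $h_j$ is bounded away from zero and $\mu_j^nh_j$ is bounded above. For the convex algorithm the lower bound uses $t_i\ge l_{ij}\mu_j^n$. For EM both bounds follow from $h_j=\sum_iW_{ij}l_{ij}^2/(e^{l_{ij}\mu_j^n}-1)$. The lower bound gives $\delta_j\to0$. The upper bound and $\inf_n(1-\epsilon_n)>0$ give $\mu_j^n|g_j|=O(|\delta_j|)$. Lemma 1 applies.

b) Use (8) with the functions (2). Since $\delta_j>-\mu_j^n$, the remainder is largest for a step to zero, as with the optimal curvatures of [6]. Thus
$$R_j\le\frac1{\mu_j^n}\sum_il_{ij}d_i\,\frac{1-(1+t_i)e^{-t_i}}{t_i}.$$
The last fraction is greatest at the positive root of $e^t=1+t+t^2$. That root exceeds $1.79$, and the value there is $te^{-t}<0.299$. Hence
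$$F(\mu^{n+1})-F(\mu^n)\le-\frac1{300}\sum_j\frac{b_j\delta_j^2}{\mu_j^n}.$$
Again the iterates are bounded and $\delta_j\to0$. By (7), $\mu_j^ng_j\to0$, and Lemma 1 applies. ■

In particular, the unmodified choice $b_j=B_j$ is covered for every prior when $T\le\ln(10/3)$.

### B. The Gradient Algorithm without a Prior

Now let $\gamma=0$. We wish to reach $T=2$ with $c=1$, where ascent fails. For example, with one pixel, $l=Y=1$, and $d=e^2$, the step from $\mu=4$ raises $F$ from about $4.14$ to about $4.84$. We shall restore monotonicity by adding a cubic term to $F$. The first step is to replace all rays through a pixel by a single ray.

**Lemma 2** *Let $\mu>0$, $\bar A_j\ge A_j(0)$, and $\tau_j=\ln[\bar A_j/A_j(\mu)]$. Then $\tau_j>0$, and for all $\nu\ge0$,*
$$E(\nu)-E(\mu)\le\sum_j\frac{\mu_j}{\tau_j}\left[\bar A_je^{-\tau_j\nu_j/\mu_j}-A_j(\mu)\right].$$

PROOF: We have $\tau_j>0$ because $A_j(\mu)<A_j(0)$. By (1) and (2), the left side is at most $-\sum_j\mu_j\int_1^{\nu_j/\mu_j}A_j(\sigma\mu)\,d\sigma$. The function $\ln A_j(\sigma\mu)-\ln\bar A_j+\tau_j\sigma$ is convex in $\sigma$, nonpositive at 0, and zero at 1. So $A_j(\sigma\mu)\le\bar A_je^{-\tau_j\sigma}$ on $[0,1]$, and the reverse holds on $[1,\infty)$. Integration gives the claim. ■

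Next comes a scalar inequality. For $\tau>0$ and $p\ge-1$, define
$$r=e^{2-\tau},\qquad s=r-1,\qquad u=2-r\tau,\qquad M=r+\tau-3-\frac{\tau s^3}{12},$$
$$\kappa(p)=p+\frac{p^3}{12},\qquad J(p)=(1+p)\ln(1+p)-p+\frac{p^3}6,$$
$$\Xi(\tau,p)=M-u\kappa(p)+J(p).$$
With $y=1+p$ and $z=2-u$, we have the identity
$$u\kappa(p)-J(p)=y(3-\ln y)-3-z\kappa(p).\tag{9}$$

**Lemma 3** *The function $\Xi$ has the following properties.*

*a) $\Xi\ge0$, and $\Xi/\tau$ is bounded away from zero when $\tau$ stays outside a neighborhood of 2.*

*b) For $s$ and $p$ near zero, $\Xi$ is at least a positive constant times $(s+p)^2+s^4$.*

PROOF: For $u\le2$, let $G(u)=\max_{p\ge-1}[u\kappa(p)-J(p)]$. The main task is to show that $M>G(u)$ for $\tau\ne2$.

*Bounds on $G$.* Since $J(0)=J'(0)=0$ and $J''=1+p^2/(1+p)$, we have $J\ge0$. So $G$ is convex and nonnegative, vanishes at 0, and is nondecreasing on $[0,2]$. Only $p$ of the same sign as $u$ matter in the maximum. For $p\le0$, the power series gives $J\ge p^2/2+p^4/12+|p|^5/20\ge\kappa^2/2$. Hence
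$$G(u)\le u^2/2\qquad(u\le0).\tag{10}$$
For $p\ge0$, Jensen's inequality gives
$$J(p)-\frac{p^2}2=p^4\int_0^1\frac{\sigma^2(1-\sigma)}{1+\sigma p}\,d\sigma\ge\frac{p^4}{12(1+0.6p)}.$$
If $0\le u\le1$, take $a=0.615u$ in $p^2/(1+0.6p)\ge2ap-a^2(1+0.6p)$. This yields $up-p^2/(1+0.6p)\le0.38u^2$. Therefore $u\kappa-J\le up-\frac12(1-0.38u^2/6)p^2$, and
$$G(u)\le u^2/2+0.0339u^4\qquad(0\le u\le1).\tag{11}$$
Finally, for $a\ge1/2$ we have $p^3\ge3a^2p-2a^3$. Substituting in (9) and maximizing over $y$ gives
$$G(u)\le e^{2-\beta z}+z(\beta+a^3/6)-3,\qquad\beta=1+a^2/4.$$
The choices $a=1,\frac32,2,3,3$ show that
$$G(1)<0.534,\quad G(1.25)<0.883,\quad G(1.5)<1.385,\quad G(1.8)<2.408,\quad G(2)\le e^2-3.\tag{12}$$

*Case 1: $\tau<2$ and $u\le0$.* Here $v=2-\tau$ lies in $(0,1.6)$. Expanding the exponentials gives $2M-u^2=\sum_{n\ge4}c_nv^n/n!$, where
$$2c_n=(n-6)\left[3^{n-2}-(n-2)2^{n-1}\right]+18-7n .$$
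The coefficients $c_4,\dots,c_8$ are $2,2,-12,-54,-58$. For $n\ge9$ the bracket is at least 395, so $c_n>0$. Thus
$$2M-u^2\ge v^4\left(\frac1{12}+\frac v{60}-\frac{v^2}{60}-\frac{3v^3}{280}-\frac{29v^4}{20160}\right).$$
The polynomial in parentheses is concave on $[0,1.6]$ and positive at both ends. Now apply (10).

*Case 2: $\tau>2$ and $u\le1$.* Put $\theta=-s$. Differentiation in $\tau$ gives
$$M'=\theta+\frac{\theta^3}{12}+\frac{(2-u)\theta^2}4,\qquad u'=1+\theta-u.\tag{13}$$
Also $u=\theta+\theta^2/2+\eta$, where $\eta=\sum_{n\ge3}\theta^n/[n(n-1)]$. These coefficients decrease, so $(1-u)\eta\le(1-\theta)\eta\le\theta^3/6-\theta^4/12$. Writing $u=\theta(1+\zeta)$, we obtain
$$M'-uu'=\frac{\theta^3}{12}+\frac{u\theta^2}4-(1-u)\eta\ge\frac{\theta^3}{12}(2+3\zeta+\theta).$$
Both $u$ and $\zeta/\theta$ increase with $\theta$. At $\theta=0.7$ we have $u>1$ and $\zeta/\theta<5/7$. In the present case, then, $\theta\ge1.4\zeta$ and $\zeta\le1/2$. It follows that
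$$u^3u'=\theta^3(1+\zeta)^3(1-\theta\zeta)\le\theta^3(1+3\zeta+1.6\zeta^2-3.2\zeta^3)\le\theta^3(1.06+3\zeta).$$
Since $0.136(1.06+3\zeta)\le(2+4.4\zeta)/12$ for $\zeta\le1/2$, we get $M'\ge(u+0.136u^3)u'$. Integration from $\tau=2$ gives $M\ge u^2/2+0.034u^4$, and (11) applies.

*Case 3: $\tau>2$ and $u\ge1$.* On $\tau>2$ we have $0<u'\le1$, $u''=-(\tau-2)r$, and
$$M''=r\left[1+(2-u)\theta/2-(\tau-2)\theta^2/4\right].$$
Hence $M''u'-M'u''\ge(\tau-2)r(M'-u'\theta^2/4)>0$. So $M$ is a convex function of $u$ and lies above its tangents. In each row of the table, the tangent exceeds the bound (12) at both ends of the interval. Because $G$ is convex, the tangent exceeds $G$ on the whole interval.

| Interval for $u$ | Tangent at $\tau$ | $u$ | $M$ | $dM/du$ | Tangent at the ends exceeds |
|---|---|---|---|---|---|
| $[1,1.25]$ | 3.3 | 1.10065 | 0.67840 | 1.4016 | 0.537, 0.887 |
| $[1.25,1.5]$ | 3.8 | 1.37186 | 1.14946 | 2.1445 | 0.888, 1.424 |
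| $[1.5,1.8]$ | 4.4 | 1.60084 | 1.76637 | 3.4186 | 1.421, 2.447 |
| $[1.8,2]$ | 6 | 1.89011 | 3.49134 | 11.8696 | 2.421, 4.795 |

*Case 4: $\tau<2$ and $u>0$.* Here $\tau<0.41$. On $(0,0.41]$ we have $z<2.02$, so $M'=-s(1-zs/4+s^2/12)<0$. Since $u$ also decreases there, evaluation at the endpoints, together with (11), (12), and convexity of $G$, gives the following bounds.

| Interval for $\tau$ | $M$ exceeds | $u$ is below | $G(u)$ is below |
|---|---|---|---|
| $[0.25,0.41]$ | 0.28 | 0.57 | 0.17 |
| $[0.15,0.25]$ | 0.76 | 1.05 | 0.61 |
| $[0.10,0.15]$ | 1.58 | 1.50 | 1.39 |

On $[0,0.1]$, the function $G(u)$ is convex in $\tau$, so (12) gives $G(u)\le e^2-3-30\tau$. Meanwhile $M=e^2-3$ at $\tau=0$, and $-M'\le\kappa(e^2-1)<29$. Thus $M-G(u)\ge\tau$ on this interval.

The continuous function $[M-G(u)]/\tau$ is therefore positive for $\tau\neq2$ and zero at $\tau=2$. It is at least 1 near zero and tends to $13/12$ at infinity. This proves a).

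For b), the expansion in Case 1 gives
$$\Xi=\left(M-\frac{u^2}2\right)+\frac{(\kappa-u)^2}2+\left(J-\frac{\kappa^2}2\right)=\frac{s^4}{24}+\frac{(\kappa-u)^2}2+O(|s|^5+|p|^5).$$
Since $\kappa-u=s+p+O(s^2+p^2)$, we have $|s+p|=O(|\kappa-u|+s^2)$. The two leading terms therefore absorb the remainder, and b) follows. ■

**Theorem 2** *Let $\gamma=0$. The gradient algorithm (4) converges from every positive starting point to a maximum likelihood estimate if either*

*a) $c=1$ and $T\le2$, or*

*b) $c\ge\max\{1,T\}$.*

*The maximum need not be unique or interior.*

PROOF: Write $\mu=\mu^n$, $r_j=A_j(\mu)/B_j$, and $s_j=r_j-1$, so that $g_j=-B_js_j$. A superscript $+$ denotes the next iteration. We first show that all limit points are optimal, and then that there is only one.

*Limit points in a).* Take $\bar A_j=e^2B_j$ in Lemma 2, so that $\tau_j=2-\ln r_j$. As in the usual proof that a Lipschitz convex gradient is cocoercive [14], we pass through an auxiliary point, here $\nu_j=\mu_j\tau_j^+/\tau_j$. Convexity gives
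$$E(\mu^+)\le E(\nu)+\sum_jB_jr_j^+(\nu_j-\mu_j^+).$$
Bounding $E(\nu)$ by Lemma 2 and using $\mu_j^+=r_j\mu_j$, we find
$$F(\mu^+)-F(\mu)\le\sum_j\frac{B_j\mu_j}{\tau_j}\left[r_j^+(3-\ln r_j^+)-r_j-\tau_j-r_j\tau_js_j^+\right].$$
Define
$$H(\mu)=F(\mu)-\frac1{12}\sum_jB_j\mu_js_j^3 .$$
By (9), the last inequality becomes
$$H(\mu^+)-H(\mu)\le-\sum_jB_j\mu_j\,\frac{\Xi(\tau_j,s_j^+)}{\tau_j}.\tag{14}$$
The iterates are bounded, since $\sum_jB_j\mu_j^+=\sum_id_it_ie^{-t_i}\le\sum_id_i$. As $0<r_j<e^2$, the values of $H$ are bounded too. The terms on the right of (14) are thus summable over $n$. Lemma 3 a) forces $\mu_js_j\to0$, and Lemma 1 applies.

*Limit points in b).* Take $\bar A_j=e^cB_j$ and let $\varphi(x)=(1-e^{-x})/x$, a decreasing function. Lemma 2 gives
$$F(\mu^+)-F(\mu)\le-\frac1c\sum_jB_j\mu_js_j\left[r_j\varphi(\tau_js_j/c)-1\right]\le-\frac1c\sum_jB_j\mu_j\,\chi(r_j),$$
where $\chi(r)=s[r\varphi(s\max\{1,1-\ln r\})-1]$. The second inequality holds because $\tau_j/c\le\max\{1,1-\ln r_j\}$.

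For $r>1$, the inequality $\varphi(s)>1/(1+s)$ shows that $\chi(r)>0$. For $r=e^{-v}<1$, put $a=1-(1+v)e^{-v}\in(0,1)$. Then
$$r\varphi((1+v)s)=\frac{e^a-e^{-v}}{a+v}<1,$$
because $e^a<1+2a$ and $a\le e^{-v}-1+v$. Again $\chi(r)>0$. Moreover, $\chi(r)/s^2$ tends to $1/2$ as $r\to1$ and to 1 as $r\to0$. It is therefore bounded away from zero on $(0,e^c]$. So the iterates are bounded, $\sum_j\mu_js_j^2$ is summable over $n$, and Lemma 1 applies.

*Convergence of the whole sequence.* Let $\hat\mu$ be a limit point, with support $P$ and line integrals $\hat t_i$. All maximizers have the same line integrals, because $e^{-t}$ is strictly convex. Hence $\xi_i=\hat t_i-t_i\to0$, and $s_j\to0$ for $j\in P$. Following [5], we use the weighted divergence
$$V(\mu)=\sum_jB_j\left[\mu_j-\hat\mu_j+\hat\mu_j\ln(\hat\mu_j/\mu_j)\right].$$
Direct calculation gives
$$V(\mu^+)-V(\mu)=-\frac1c\langle g(\mu),\mu-\hat\mu\rangle+\sum_{j\in P}B_j\hat\mu_j\left[\frac{s_j}c-\ln\left(1+\frac{s_j}c\right)\right].\tag{15}$$
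The inner product is nonnegative. In case b) it suffices that (15) is eventually at most a constant times $\sum_{j\in P}s_j^2$.

Case a) needs a finer bound. For $j\in P$, let $\mathrm E_j$ denote the average over rays with weights $l_{ij}d_ie^{-\hat t_i}/B_j$, which sum to 1. Then $\mathrm E_je^{\xi}=r_j$ and $\mathrm E_je^{\hat t}\le e^2$. Optimality of $\hat\mu$ gives
$$\langle g(\mu),\mu-\hat\mu\rangle\ge\sum_id_ie^{-\hat t_i}\xi_i(e^{\xi_i}-1)\ge\sum_{j\in P}B_j\hat\mu_j\,\mathrm E_j\frac{\xi(e^\xi-1)}{\hat t}.$$
For large $n$, each average on the right is at least $\frac12s_j\ln r_j$. If $\hat t_i=2$ on all rays through $j$, this is Jensen's inequality for $(y-1)\ln y$. Otherwise $\mathrm E_j\hat t<2$. Cauchy's inequality then bounds the average below by $s_j^2/\mathrm E_j[\hat t(e^\xi-1)/\xi]$, and this denominator tends to $\mathrm E_j\hat t$. Since $s-(1+s/2)\ln(1+s)=-s^3/12+O(s^4)$, we conclude that
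$$V(\mu^+)-V(\mu)\le\sum_{j\in P}B_j\hat\mu_j\left[-\frac{s_j^3}{12}+O(s_j^4)\right].$$
Now write
$$2s_j^3=\left[s_j^3-(s_j^+)^3\right]+O\left((s_j+s_j^+)^2+s_j^4\right).$$
The bracket telescopes over $n$. By Lemma 3 b), all remaining terms are $O(\Xi(\tau_j,s_j^+))$.

Choose $V_0>0$ so that $V(\mu)\le V_0$ implies $\mu_j\ge\hat\mu_j/2$ for $j\in P$. Suppose that $V(\mu^n)\le V_0$ for $m\le n<m'$. In either case, the summability proved above yields $V(\mu^{m'})\le V(\mu^m)+o(1)$ as $m\to\infty$, uniformly in $m'$. Take $m$ along a subsequence with $\mu^m\to\hat\mu$. Induction shows that $V(\mu^n)\le V_0$ for all large $n$, and the same bound then gives $V(\mu^n)\to0$. Hence $\mu^n\to\hat\mu$. ■

## V. EXAMPLES OF NONCONVERGENCE

Both examples have two neighboring pixels $(x,y)$ and the prior $U=\gamma(x-y)^2$, with $K=2$. For $\gamma>0$ they satisfy all hypotheses of [13] on the data and the prior.

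**Theorem 3**

*a) For every $T>2$ and $\gamma\ge0$, there are data with this value of $T$ for which (7), with $b_j=B_j$, has an orbit of period two. In particular, the constant in Theorem 2 a) is sharp.*

*b) For every $\epsilon\in(0,1)$, there are data and a $\gamma>0$ for which the Newton form (5) of the convex algorithm, with the constant floor $\epsilon_n=\epsilon$, has a nonconstant periodic orbit.*

PROOF: a) Give each pixel its own ray of unit length, with $Y_i=1$ and $d_i=e^T$. The update is
$$x^+=x\,\frac{e^{T-x}+2\gamma y}{1+2\gamma x},$$
and symmetrically for $y$. Because $T>2$, the equation $\ln[(T+v)/(T-v)]=v$ has a root $v\in(0,T)$. The update exchanges $(T-v,T+v)$ and $(T+v,T-v)$.

b) Let $N$ be a large integer, $\lambda=\sqrt N$, and $k\in[N/4,\ 4N/(1-\epsilon)]$. Take three rays with length vectors $(\lambda,0)$, $(0,\lambda)$, and $(k,k)$. Set all $Y_i=1$ and
$$d_1=d_2=(\lambda+k)e^\lambda/\lambda,\qquad d_3=(\lambda+k)e^{2k}/k.$$
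Write $S=x+y$, $\alpha(x)=e^{\lambda(1-x)}$, and $\omega=e^{k(2-S)}$. For the moment let $\gamma=0$. The Newton increment of $x$ is
$$\delta_x=x\,\frac{\alpha(x)+\omega-1}{\lambda x\alpha(x)+kS\omega},$$
and $\delta_y$ is symmetric. Fix $0<\rho_1<\sqrt\epsilon<\rho_2<1$, and start at the point with $x/y=\rho\in[\rho_1,\rho_2]$ and $S=2-1/k$. The estimates below are uniform in $(\rho,k)$ as $N\to\infty$.

At the start $\omega=e$, while $\alpha(x)$ is exponentially large and $\alpha(y)$ exponentially small in $\lambda$. So $\delta_x\sim1/\lambda$ and $0<\delta_y=O(1/k)$. After this step $\omega\le e^{-\lambda/8}$. At the second step, therefore, $\delta_x\sim1/\lambda$ and $\delta_y\to-\infty$, and the floor acts on $y$. We arrive at
$$\frac2{1+\rho}(\rho,\epsilon)+o(1),\qquad\text{where } S<1+\epsilon .$$

Both increments are positive whenever $S\le2$. Take $N$ further steps, shortening a step if necessary to keep $S\le2$. The final point depends continuously on $(\rho,k)$.

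While $S\le2-2\lambda/k$, we have $\omega\ge e^{2\lambda}$ and $\alpha\le e^\lambda$. Each coordinate is then multiplied by $1+[1+O(e^{-\lambda})]/(kS)$. Afterward the total movement is at most $2\lambda/k=o(1)$. So the final point has $y/x=\epsilon/\rho+o(1)$. Its value of $y/x-\rho$ is positive for $\rho=\rho_1$ and negative for $\rho=\rho_2$.

For $k=4N/(1-\epsilon)$, each step adds at most $2/k$ to $S$, so the final $S$ is at most $2-(1-\epsilon)/2$. For $k=N/4$, each step taken from $S\le2-1/k$ adds at least $1/(2k)$, because $\omega\ge e$ and $\lambda x,\lambda y\le kS$. Thus the final value of $S-2+1/k$ is negative for the largest $k$ and positive for the smallest.

Fix a large $N$. By compactness, these four strict sign conditions and the positivity of the increments persist for sufficiently small $\gamma>0$. The Poincaré–Miranda theorem [9] states that two continuous functions on a rectangle have a common zero if the first has opposite signs on one pair of opposite sides and the second on the other pair. At such a zero, the final point is the mirror image of the starting point. No step was shortened, since the final $S$ is below 2. By symmetry, the orbit of (5) returns to its start after $2N+4$ steps. ■

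## VI. DISCUSSION

The exact M step can be removed from the theorem of Lange and Fessler, but the floor must then be chosen with care. The floor (6) requires no extra projection and no evaluation of the posterior. In the convex algorithm with $\epsilon\le0.7$ and line integrals at most 5, it still lets a pixel fall by 30 percent in one iteration. We do not claim that its constant $3/2$ is optimal, and our periodic example concerns the convex algorithm only.

For the unpenalized gradient algorithm, Theorem 2 b) makes the local convergence result of [13] global. Theorem 2 a) doubles the admissible attenuation for the full step, imposes it only on averages over rays, and cannot be extended to any larger $T$. With a prior, we have not found the exact threshold for $b_j=B_j$. Theorems 1 and 3 place it between $\ln(10/3)$ and 2. It would be interesting to know whether the function $H$ has a penalized counterpart that closes this gap.
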